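# Noncompact Test Sets for the Compactly epi-Lipschitzian Property

Claude

*Autonomous unpublished manuscript*

A closed convex subset $C$ of a Banach space is compactly epi-Lipschitzian (CEL) exactly when $C+K$ has nonempty interior for some compact convex set $K$. We ask which bounded closed convex sets may replace the compact ones in this test, and call them admissible. In separable or reflexive spaces we characterize admissible sets by means of weak\* null sequences, and show that they are weakly compact and strictly cosingular. These two conditions are also sufficient in reflexive Banach lattices of finite cotype, in closed subspaces of $L_p[0,1]$ for $1<p<\infty$, and in separable Dunford–Pettis spaces.

They are not sufficient in general: we construct a reflexive counterexample with an unconditional basis. The construction also answers a question of Casini, Miglierina, Polyrakis and Xanthos on reflexive cones. If the test is to hold for nonconvex closed sets, then no noncompact symmetric $K$ can be used in a separable or reflexive space.

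*Keywords:* Compactly epi-Lipschitzian set, convex cone, strictly cosingular set, Banach lattice

## 1. Introduction

Compactly epi-Lipschitzian sets go back to Borwein and Strójwas [4]. They supply the compactness that keeps normal vectors and multipliers from vanishing in weak\* limits. Borwein, Lucet and Mordukhovich [3] proved that a closed convex set is CEL if and only if it acquires interior points when some compact convex set is added to it. They also showed that the added set can be shrunk to a polytope. Dual descriptions of the CEL property were studied by Ioffe [9] and by Fabian and Mordukhovich [6], and Raja [16] has quantitative results on convex sets finitely many translates of which cover a ball. A closely related finite codimensionality condition is used in optimal control [10].

This paper asks how far the added set can be *enlarged*. For which bounded closed convex sets $K$ does $\operatorname{int}(C+K)\ne\emptyset$ force a closed convex set $C$ to be CEL? We know of no earlier treatment of this question.

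There is a linear model. Vladimirskii [18] proved that lower semi-Fredholm operators are stable under the strictly cosingular operators of Pełczyński [15], and for symmetric $C$ that theory carries over. It rests on finding a subspace of the dual on which the support function of $K$ dominates the norm. For a general convex set one finds only a cone, and the problem is whether a subspace can be recovered from it. Lower estimates on positive cones also arise in the study of lattice versions of strict singularity; see [7] and the recent preprint [12].

Section 2 contains the main theorem. It characterizes the sets $K$ in separable or reflexive spaces, and shows that in Hilbert space, $L_p$ and several wider classes they are exactly the weakly compact strictly cosingular sets. Section 3 shows that this description fails in a reflexive Banach lattice, answers a problem from [5], and treats nonconvex sets. The counterexample uses the coding of Maurey and Rosenthal [13] and the method of Schlumprecht [17] and Gowers and Maurey [8], in the mixed Tsirelson form of [1, 2]. All the estimates it needs are proved here. Section 4 deals with convex functions, and Section 5 gives a multiplier rule. Standard facts on bases and lattices are taken from [11].

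## 2. Characterizations of Admissible Sets

### 2.1. Statement and discussion of the main results

Throughout, $X$ is a real infinite dimensional Banach space with closed unit ball $B$, and convex sets are nonempty. We write $\sigma_A(f)=\sup_A f$ for the support function of $A$. The set of finite combinations of a sequence $(f_n)$ with nonnegative coefficients is $\operatorname{cone}(f_n)$. A *positive block sequence* of $(f_n)$ consists of nonzero elements of this cone with successive supports.

**Definition 2.1.** Let $K$ be convex. A set $S\subset X$ is *$K$-epi-Lipschitzian* if each $x\in S$ has a neighborhood $N$ and numbers $r,\varepsilon>0$ such that
$$S\cap N+\lambda rB\subset S+\lambda K\qquad(0<\lambda<\varepsilon).$$
It is *CEL* if this holds with a compact convex $K$, which may depend on $x$.

By [3, Theorem 2.5], for a closed convex set $C$,
$$C\text{ is CEL}\iff \operatorname{int}(C+L)\neq\emptyset\ \text{ for some compact convex }L. \tag{2.1}$$
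By the same theorem, a closed subspace is CEL if and only if it has finite codimension.

**Definition 2.2.** Let $K\subset X$ be bounded, closed and convex.

(i) $K$ is *admissible* if every closed convex $C$ with $\operatorname{int}(C+K)\neq\emptyset$ is CEL.

(ii) $K$ is *strictly cosingular* if the image of $K-K$ in $X/M$ has empty interior for every closed subspace $M$ of infinite codimension.

Both notions are invariant under translations and nonzero scalar multiples, so we may assume $0\in K$. The support function of the image of $K-K$ in $X/M$ is the restriction of the seminorm $\sigma_{K-K}$ to $M^\perp$. Hence, if $X$ is reflexive,
$$K\text{ is strictly cosingular}\iff \sigma_{K-K}\text{ is equivalent to the norm on no infinite dimensional subspace of }X^*. \tag{2.2}$$

**Theorem 2.3.** *Let $X$ be separable or reflexive, and let $K\subset X$ be bounded, closed and convex with $0\in K$. The following are equivalent:*

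(i) *$K$ is admissible.*

(ii) *Every closed convex cone $C$ with $\operatorname{int}(C+K)\ne\emptyset$ is CEL.*

(iii) *There are no normalized weak\* null sequence $(f_n)$ in $X^*$ and $\delta>0$ such that $\sigma_K\ge\delta\|\cdot\|$ on $\operatorname{cone}(f_n)$.*

*They imply:*

(iv) *$K$ is weakly compact and strictly cosingular.*

*All four conditions are equivalent in each of these cases:*

(a) *$X$ is a reflexive Banach lattice of finite cotype, or a quotient of one.*

(b) *$X$ is reflexive and has nontrivial type, and every normalized weakly null sequence in $X^*$ has an unconditional subsequence.*

(c) *$X$ is separable and has the Dunford–Pettis property. Here weak compactness alone implies* (i).

The next two theorems mark the limits of this result.

**Theorem 2.4.** *There are a reflexive Banach space $X$ with a 1-unconditional basis and a symmetric, weakly compact, strictly cosingular convex set $K\subset X$ such that $B\subset X_++K$, although the positive cone $X_+$ is not CEL.*

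**Theorem 2.5.** *Let $X$ be separable or reflexive, and let $K$ be bounded, closed, convex and symmetric. Every closed $K$-epi-Lipschitzian subset of $X$ is CEL if and only if $K$ is compact.*

**Remark 2.6.** Theorem 2.3 covers the following spaces.

- Case (a) includes Hilbert spaces and $L_p(\mu)$ for $1<p<\infty$.
- Case (b) includes superreflexive spaces with an unconditional finite dimensional decomposition. It also includes closed subspaces of $L_p[0,1]$, $1<p<\infty$. Indeed, Odell [14] proved that in a quotient of a space with a shrinking unconditional basis, every normalized weakly null sequence has an unconditional subsequence.
- By (c), the admissible sets in $c_0$, $C[0,1]$ and $L_1[0,1]$ are the weakly compact convex sets. In $\ell_1$ they are the compact ones.

**Remark 2.7.** We comment on the hypotheses.

- Strict cosingularity does not imply weak compactness. The set $\overline{\operatorname{co}}\{0,\,e_1+\dots+e_n:n\ge1\}\subset c_0$ is not weakly compact. It is strictly cosingular, because the partial sum operator $\ell_1\to c$ is an isomorphism on no infinite dimensional subspace.
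- By Theorem 2.4, finite cotype cannot be dropped from (a), nor nontrivial type from (b).
- We do not know whether (iv) implies (i) in every superreflexive space.

**Example 2.8.** Let $\Omega\subset\mathbb R^d$ be bounded and open, with $d\ge3$. The unit ball $K$ of $H_0^1(\Omega)$ is a noncompact subset of $X=L_{2d/(d-2)}(\Omega)$. We check that it is admissible.

Here $X^*=L_r$ with $r=2d/(d+2)<2$, and $\sigma_K$ is the $H^{-1}$ norm. Let $(f_n)$ be normalized and weakly null in $L_r$. If $(|f_n|^r)$ is uniformly integrable, truncation and Rellich's theorem give $\sigma_K(f_n)\to0$.

Otherwise pass to an unconditional subsequence whose terms have norms bounded below on pairwise disjoint sets, and which is almost orthogonal in $H^{-1}$. Then $\|f_1+\dots+f_N\|_r\ge cN^{1/r}$, whereas $\sigma_K(f_1+\dots+f_N)=O(N^{1/2})$. So (iii) holds.

### 2.2. Proof of Theorem 2.3: the dual criterion

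The implication (i)⇒(ii) is trivial. Lemma 2.11 gives (iii)⇒(i). Lemma 2.12 shows that (ii) implies weak compactness and (iii), and Lemma 2.13 completes (i)⇒(iv). The implication (iv)⇒(iii) in cases (a)–(c) is proved in Subsection 2.3.

We begin with two standard tools. The first is Mazur's selection argument.

**Lemma 2.9.** *Let $X$ be separable or reflexive. Let $S_1,S_2,\dots$ be subsets of the unit sphere of $X^*$, each having $0$ in its weak\* closure. Then there is a weak\* null basic sequence $f_n\in S_n$ with basis constant at most $2$.*

*Proof.* Put $\eta_n=2^{-n-3}$. Given $f_1,\dots,f_{n-1}$, choose a finite set $F_n\subset B$ with $\max_{F_n}|f|\ge(1-\eta_n)\|f\|$ on their span. If $X$ is separable, include in $F_n$ the first $n$ terms of a fixed dense sequence in $B$. Choose $f_n\in S_n$ with $|f_n|\le\eta_n$ on $F_n$.

For $f$ in that span and $t\in\mathbb R$ we get $\|f+tf_n\|\ge(1-3\eta_n)\|f\|$, by considering separately $|t|\le2\|f\|$ and $|t|>2\|f\|$. So the basis constant is at most $2$. In the separable case $(f_n)$ is weak\* null by construction. In a reflexive space every normalized basic sequence is weakly null. □

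**Lemma 2.10.** (1) *If $C,K$ are closed and convex, $K$ is bounded, and $\sigma_C+\sigma_K\ge r\|\cdot\|$ with $r>0$, then $\frac r2B\subset C+K$.*

(2) *If $(f_n)$ is weak\* null and $\inf\|f_n\|>0$, then the cone $\{x:f_n(x)\le0\text{ for all }n\}$ is not CEL.*

*Proof.* (1) By separation, $rB\subset\overline{C+K}\subset C+K+\frac r2B$. Iterating as in [3, Lemma 2.11], we write each $x\in\frac r2B$ as $\sum_{n\ge1}2^{-n}(c_n+k_n)$ with $c_n\in C$ and $k_n\in K$. The series $\sum2^{-n}k_n$ converges to a point of $K$. Hence $\sum2^{-n}c_n$ converges, and its sum lies in $C$.

(2) Call the cone $C$. If $x_0+rB\subset C+L$ with $L$ compact and $r>0$, then $r\|f_n\|\le\sigma_L(f_n)-f_n(x_0)\to0$, which is impossible. Now use (2.1). □

**Lemma 2.11.** *In Theorem 2.3,* (iii)⇒(i).

*Proof.* Suppose that $C$ is closed, convex and not CEL, and that $x_0+rB\subset C+K$ with $r>0$. After translating $C$ we may assume $0\in C$, so $\sigma_C\ge0$.

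Given $x_1,\dots,x_m\in X$, the closed convex set $C+\sum_{i=0}^m[-1,1]x_i$ has empty interior by (2.1). By separation, there are unit functionals $f$ for which $\sigma_C(f)+\sum_{i=0}^m|f(x_i)|$ is arbitrarily small. Thus Lemma 2.9 applies to the sets
$$S_n=\{f:\|f\|=1,\ \sigma_C(f)+|f(x_0)|\le2^{-n}r/8\}.$$

Let $(f_n)$ be the resulting sequence, and let $f=\sum a_nf_n\in\operatorname{cone}(f_n)$. Then $0\le a_n\le4\|f\|$, so sublinearity gives $\sigma_C(f)+|f(x_0)|\le r\|f\|/2$. Therefore
$$\sigma_K(f)\ge r\|f\|+f(x_0)-\sigma_C(f)\ge r\|f\|/2,$$
and (iii) fails. □

**Lemma 2.12.** *In Theorem 2.3,* (ii) *implies that $K$ is weakly compact and that* (iii) *holds.*

*Proof.* Step 1: $K$ is weakly compact.

We may assume that $X$ is separable. Suppose that some $G\in X^{**}\setminus X$ lies in the weak\* closure of $K$. By the Krein–Šmulian theorem, $G$ is not weak\* sequentially continuous. So there is a weak\* null sequence with $G(f_n)=1$ and $M:=\sup\|f_n\|<\infty$. Put
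$$N=\Big\{\sum a_nf_n:a\in\ell_1,\ a\ge0\Big\},\qquad C=\{x:f_n(x)\le0\text{ for all }n\}.$$
For $f=\sum a_nf_n\in N$ we have
$$\|f\|/M\le\sum a_n=G(f)\le\min\{\sigma_K(f),\|G\|\,\|f\|\}.$$

The map $a\mapsto\sum a_nf_n$ is the adjoint of an operator $X\to c_0$. The last inequality therefore shows that $N$ meets each closed ball in a weak\* compact set. By Krein–Šmulian again, $N$ is weak\* closed, so it is the polar cone of $C$.

Thus $\sigma_C$ is $0$ on $N$ and $+\infty$ elsewhere, and $\sigma_C+\sigma_K\ge\|\cdot\|/M$. By Lemma 2.10, $C+K$ has interior and $C$ is not CEL. This contradicts (ii).

Step 2: (iii) holds.

Suppose that $(f_n)$ and $\delta$ violate (iii), and define $C$ from $(f_n)$ as above. Fix $x\in\delta B$ and put
$$K_m=\{k\in K:f_n(k)\ge f_n(x)\text{ for }n\le m\}.$$
If $K_m$ were empty, we could strictly separate the compact convex set $\{(f_n(k-x))_{n\le m}:k\in K\}$ from $\mathbb R^m_+$. This would give $f\in\operatorname{cone}(f_n)$ with $\sigma_K(f)<f(x)\le\delta\|f\|$, which is impossible.

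By weak compactness there is $k\in\bigcap_mK_m$, and then $x-k\in C$. Hence
$$\delta B\subset C+K. \tag{2.3}$$
Since $C$ is not CEL, this contradicts (ii). □

**Lemma 2.13.** *A weakly compact admissible set $K$ is strictly cosingular.*

*Proof.* Let $M$ be a closed subspace such that $M+K-K$ has interior. The set $M+K$ is closed and $-K$ is admissible, so $M+K$ is CEL. Thus $(M+L)+K$ has interior for some compact convex $L$. Since $K$ is admissible, $M+L$ is CEL. By (2.1), so is $M$. Hence $M$ has finite codimension. □

### 2.3. Proof of Theorem 2.3: from cones to subspaces

The key step is a doubling argument. Supports below refer to the given basic sequence.

**Lemma 2.14.** *Let $(g_n)$ be a basic sequence, and let $\rho\le\|\cdot\|$ be a seminorm on its span with $\rho\ge c\|\cdot\|$ on $\operatorname{cone}(g_n)$, where $c>0$. Then at least one of the following holds:*

(A) *$\rho$ is equivalent to the norm on the span of a positive block sequence.*

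(B) *For every $k$ there are disjointly supported $u_1,\dots,u_k\in\operatorname{cone}(g_n)$ with $\|u_i\|\le1$ and $\|u_1+\dots+u_k\|\ge c^2k/4$.*

*Proof.* Assume that (A) fails, and let $\kappa$ be the basis constant. We claim that for all $k$, $N$ and $\varepsilon>0$ there are disjointly supported $u_1,\dots,u_k\in\operatorname{cone}(g_n)_{n\ge N}$ with
$$\|u_1\|=1,\qquad\rho(u_i-u_1)\le\varepsilon\quad(i\le k).$$
This is trivial for $k=1$, and it suffices to pass from $k$ to $2k$.

Fix $\eta>0$. Choose $k$-tuples $(u_{n,1},\dots,u_{n,k})$ as in the claim, with errors $\eta2^{-n}$. Place the first beyond $N$, and each later one beyond its predecessor.

Since (A) fails, there is a nonzero finite sum $y=\sum b_nu_{n,1}$ with $\rho(y)\le\eta\|y\|$. Let $b_n^\pm$ be the positive and negative parts of $b_n$, and put
$$v_i^\pm=\sum_nb_n^\pm u_{n,i}\qquad(i\le k).$$
These $2k$ vectors lie in the cone and are disjointly supported, and $y=v_1^+-v_1^-$.

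Multiplying $y$ by a nonzero scalar, we may assume $\|v_1^-\|\le\|v_1^+\|=1$. Then $|b_n|\le2\kappa$, and therefore
$$\rho(v_i^\pm-v_1^\pm)\le2\kappa\eta,\qquad\rho(v_1^+-v_1^-)\le2\eta.$$
All $2k$ vectors are within $(2\kappa+2)\eta$ of $v_1^+$ for $\rho$. This proves the claim.

Now take $\varepsilon=c/2$, noting that $c\le1$. Then $c\|u_i\|\le\rho(u_i)\le2$, and
$$\Big\|\sum u_i\Big\|\ge\rho\Big(\sum u_i\Big)\ge k\rho(u_1)-kc/2\ge kc/2.$$
Multiplying the $u_i$ by $c/2$ gives (B). □

**Lemma 2.15.** *In cases* (a) *and* (b)*, every normalized weakly null sequence $(f_n)$ in $X^*$ has a basic positive block sequence $(g_n)$ with the following property. For some $M$ and $r>1$, all disjointly supported $u_1,\dots,u_k\in\operatorname{cone}(g_n)$ satisfy*
$$\|u_1+\dots+u_k\|\le Mk^{1/r}\max\|u_i\|. \tag{2.4}$$

*Proof.* In case (b), $X^*$ also has some type $r>1$. For an unconditional subsequence, $\|\sum u_i\|$ is bounded by a constant times the average of $\|\sum\pm u_i\|$. This gives (2.4).

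In case (a), $X^*$ is a subspace of the dual of a reflexive lattice of finite cotype. That dual is order continuous and $r$-convex for some $1<r\le2$, and we may renorm it so that the convexity constant is $1$ [11, II, §§1.d, 1.f]. The sequence lies in a band $F$ with a weak unit. Apply the representation theorem [11, II, Theorem 1.b.14] to the $r$-concavification of $F$. It realizes $F$ as a function lattice over a probability space, with continuous inclusions $L_\infty\subset F\subset L_r$.

Pass to a basic subsequence of $(f_n)$. There are two possibilities.

Suppose first that the norms of $F$ and $L_r$ are equivalent on $\operatorname{cone}(f_n)_{n\ge N}$ for some $N$. Then $(f_n)_{n\ge N}$ is seminormalized and weakly null in $L_r$, so a subsequence is unconditional in $L_r$. Since $L_r$ has type $r$, this subsequence satisfies (2.4) in the $L_r$ norm. All the vectors in (2.4) belong to the cone, so it also holds in $F$.

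Otherwise there is a positive block sequence, normalized in $F$, that tends to $0$ in $L_r$. By the Kadec–Pełczyński argument [11, II, proof of Proposition 1.c.8], a subsequence is equivalent to a disjoint sequence in $F$. Then $r$-convexity gives (2.4). □

*Proof of* (iv)⇒(iii). Suppose that $\sigma_K\ge\delta\|\cdot\|$ on $\operatorname{cone}(f_n)$, where $(f_n)$ is normalized and weak\* null.

In cases (a) and (b), take $(g_n)$ from Lemma 2.15. Since $\sigma_{K-K}\ge\sigma_K$, Lemma 2.14 applies to a positive multiple of $\sigma_{K-K}$. Alternative (B) contradicts (2.4). So (A) holds, and $K$ is not strictly cosingular by (2.2).

In case (c), assume only that $K$ is weakly compact. If $(f_n)$ is weakly null, the Dunford–Pettis property gives $\sigma_K(f_n)\to0$, a contradiction. Otherwise some $G\in X^{**}$ is at least $1$ on a subsequence, so $\sigma_K\ge\delta/\|G\|$ on the convex hull of that subsequence. But $0$ is in the weak\* closure of this hull, and hence in its Mackey closure. As $\sigma_K$ is Mackey continuous, we again have a contradiction. □

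## 3. Limits of the Characterization

### 3.1. Two norms that agree on the positive cone

For $x\in c_{00}$, let $\operatorname{ran}x$ be the smallest interval containing its support. For nonzero vectors, $x<y$ means $\max\operatorname{ran}x<\min\operatorname{ran}y$. The restriction of $x$ to an interval $E$ is $Ex$, and $f(x)$ denotes the usual pairing. A *block subspace* is the linear span of an infinite sequence $v_1<v_2<\cdots$.

Put $n_0=2$ and, for $j\ge1$,
$$m_j=2^{2^j},\qquad s_j=2^{j+1},\qquad q_j=2n_{j-1}^{s_j},\qquad n_j=2m_j^2n_{j-1}q_j.$$
Thus $m_{j+1}=m_j^2=2^{s_j}$ and $\sum1/m_j<1$.

Consider the countably many tuples $(j;f_1,\dots,f_k)$, where $k\ge0$ and the $f_i\in c_{00}$ have rational coordinates. Fix an injection $\tau$ from these tuples into the positive even integers such that $m_{\tau(j;\dots)}\ge n_j^2$.

Let $(W_j)_{j\ge1}$ be the smallest family of subsets of $c_{00}$ obeying the following rules, where $W=\{0,e_1,e_2,\dots\}\cup\bigcup_jW_j$.

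- If $j$ is even, $0\le d\le n_j$, and $f_1<\dots<f_d$ belong to $W$, then $m_j^{-1}(f_1+\dots+f_d)\in W_j$.
- If $j$ is odd, $E$ is an interval, and $(f_1,\dots,f_d)$ is $j$-special, then $m_j^{-1}E(f_1+\dots+f_d)\in W_j$.

Here *$j$-special* means that $d\le n_j$, $f_1<\dots<f_d$, and $f_k\in W_{\tau(j;f_1,\dots,f_{k-1})}$ for every $k$.

By induction, elements of $W$ have rational coordinates in $[0,1]$, and each $W_j$ is stable under restriction to intervals. Each element of $W_j$ is $m_j^{-1}$ times a sum of at most $n_j$ successive elements of $W$. Define
$$\rho(x)=\sup_{f\in W}|f(x)|,\qquad\|x\|=\sup_{f\in W}f(|x|).$$
Then $\|\cdot\|$ is a lattice norm with $\|e_n\|=1$. Moreover $\rho\le\|\cdot\|$, with equality on nonnegative vectors.

We shall use the following consequence of the first rule. Let $j$ be even and $d\le n_j$. Let $v_1<\dots<v_d$, and let $h_l\in W$ satisfy $h_l(v_l)\ge1/2$. Restricting $h_l$ to $\operatorname{ran}v_l$, we obtain
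$$f=m_j^{-1}\sum_lh_l\in W_j,\qquad f\Big(\sum_lv_l\Big)\ge\frac d{2m_j}. \tag{3.1}$$

**Lemma 3.1.** *Let $x_1<\dots<x_n$ satisfy $\rho(x_k)\le M$. For an interval $I\subset\{1,\dots,n\}$, put $x_I=\sum_{k\in I}x_k$.*

(1) *For $f\in W_i$ there are $d\le n_i$ disjoint, possibly empty, subintervals $I_r$ of $I$ with*
$$|f(x_I)|\le m_i^{-1}\sum_{r=1}^d\big(2M+\rho(x_{I_r})\big).$$

(2) *Let $j\ge1$ and $\theta\ge0$. Suppose that $|f(x_I)|\le M(2+\theta|I|)$ for all $I$ and all $f\in W_i$ with $i\ge j$. Then for all $I$,*
$$\rho(x_I)\le M\big(q_j+(\theta+m_j^{-2})|I|\big).$$

*Proof.* (1) Write $f=m_i^{-1}\sum f_r$, and let $I_r=\{k\in I:\operatorname{ran}x_k\subset\operatorname{ran}f_r\}$. For at most two other indices $k$ does $\operatorname{ran}x_k$ meet $\operatorname{ran}f_r$.

(2) Put $N=n_{j-1}$. We prove by induction on $s$ that, for all $I$,
$$\rho(x_I)\le M\big(2N^s+(\theta+2^{-s})|I|\big).$$
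For $s=0$ this follows from the triangle inequality. In passing to $s+1$, the required bound on $|f(x_I)|$ is immediate for $f=e_l$ and for $f\in W_i$ with $i\ge j$. For $i<j$, part (1) gives
$$|f(x_I)|\le\tfrac M2\big(N(2+2N^s)+(\theta+2^{-s})|I|\big)\le M\big(2N^{s+1}+(\theta+2^{-s-1})|I|\big).$$
Finally take $s=s_j$. □

An *$N$-average* is a vector $y=N^{-1}(v_1+\dots+v_N)$ with $v_1<\dots<v_N$ and $\rho(v_l)\le1$. By Lemma 3.1(1),
$$|f(y)|\le m_i^{-1}(1+2n_i/N)\qquad(f\in W_i). \tag{3.2}$$
Call a set $\mathcal A\subset c_{00}$ *rich* if, for every $N$, it contains an $N$-average supported in $[N,\infty)$.

**Lemma 3.2.** *If $\mathcal A$ is rich and $j\ge1$, there are $y_1<\dots<y_{n_j}$ in $\mathcal A$, starting as far out as we wish, such that $x=(m_j/n_j)\sum y_k$ satisfies*
$$\rho(x)\le4,\qquad|f(x)|\le4/m_{\min(i,j)}\quad(f\in W_i,\ i\ne j). \tag{3.3}$$

*Proof.* Choose inductively integers $i_1<i_2<\cdots$ and successive $N_k$-averages $y_k\in\mathcal A$ with
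$$N_k\ge2n_{i_k},\qquad\|y_k\|_{\ell_1}\le2^{-k}m_{i_{k+1}}.$$
Let $f\in W_i$. If $i\le i_k$, then $|f(y_k)|\le2/m_i$ by (3.2). If $i\ge i_{k+1}$, then $|f(y_k)|\le2^{-k}$, since the coordinates of $f$ are at most $1/m_i$. At most one $k$ remains, and for it $|f(y_k)|\le1$. Thus
$$|f(y_I)|\le2+2|I|/m_i. \tag{3.4}$$

Lemma 3.1(2) with $M=1$ and $\theta=2/m_j$ now gives $\rho(y_I)\le q_j+3|I|/m_j$. In particular $\rho(x)\le4$.

If $i>j$, then (3.4) gives $|f(x)|\le2m_j/n_j+2m_j/m_i\le3/m_j$. If $i<j$, Lemma 3.1(1) gives
$$|f(x)|\le\frac{m_j}{m_in_j}\Big(n_{j-1}(2+q_j)+\frac{3n_j}{m_j}\Big)\le\frac4{m_i}.\qquad\square$$

The next lemma is James's blocking argument, as used in [8, 17].

**Lemma 3.3.** *In every block subspace $Y$, the set of $y\in Y$ with $h(y)\ge1/2$ for some $h\in W$ is rich.*

*Proof.* Fix $N$. Choose $v_1<v_2<\cdots$ in $Y$, supported in $[N,\infty)$, with $\rho(v_l)=1$. After changing signs, there are $h_l\in W$ with $h_l(v_l)\ge1/2$.

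Suppose that every $N$-average in $Y$ supported in $[N,\infty)$ has $\rho\le1/2$. By induction on $s$, every sum of $N^s$ consecutive $v_l$ then has $\rho\le(N/2)^s$. Take $j$ even with $n_{j-1}\ge N$, and let $s=s_j$. Then $N^s\le n_j$, so (3.1) gives $N^s/(2m_j)\le N^s/m_j^2$, which is false.

Hence some such average $y$ has $\rho(y)>1/2$, and one of $\pm y$ is as required. □

**Lemma 3.4.** *Let $Y$ be a block subspace and let $j$ be odd. There are $z\in Y$ and a $j$-special sequence $(f_k)_{k\le n_j}$ such that*
$$|f_k(z)|=1/2\quad(k\le n_j),\qquad\rho(z)\le12n_j/m_j^2.$$

*Proof.* We construct $x_1<\dots<x_{n_j}$ in $Y$ together with the $f_k$. At step $k$, put $j_k=\tau(j;f_1,\dots,f_{k-1})$. Apply Lemma 3.2, with index $j_k$, to the rich set of Lemma 3.3. This yields a vector $x\in Y$ lying beyond the earlier ones. By (3.1), there is $f_k\in W_{j_k}$ with $\operatorname{ran}f_k\subset\operatorname{ran}x$ and $f_k(x)\ge1/2$. Let $x_k$ be the multiple of $x$ with $f_k(x_k)=1/2$. It still satisfies (3.3) with index $j_k$.

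Put $z_k=(-1)^kx_k$ and $z=\sum z_k$. We check the hypothesis of Lemma 3.1(2) for $(z_k)$, with $M=4$ and $\theta=m_j^{-2}$.

Let $f\in W_i$ with $i>j$. The $j_k$ are distinct, so $j_k=i$ for at most one $k$. For all other $k$ we have $|f(z_k)|\le4/m_i+4/m_{j_k}$. Hence $|f(z_I)|\le4(2+|I|/m_j^2)$.

Now let $f=m_j^{-1}E(g_1+\dots+g_d)\in W_j$, where $(g_l)$ is $j$-special. Let $t$ be the first index with $g_t\ne f_t$, and put $t=d+1$ if there is none. Since $\tau$ is injective, $\tau(j;g_1,\dots,g_{l-1})=j_k$ only when $l=k\le t$. We divide the terms $(Eg_l)(z_k)$, $k\in I$, into three groups.

- For $l<t$ we have $g_l=f_l$, so only $k=l$ contributes. The terms with $Ef_l=f_l$ are consecutive and alternate between $\pm1/2$. At most two other terms are nonzero. This group contributes at most $1/2+8$ in absolute value.
- The term $l=k=t$ contributes at most $4$.
- Each remaining term is at most $4/n_j^2$ in absolute value, by (3.3) and the choice of $\tau$. Together they contribute at most $4$.

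Thus $|f(z_I)|\le17/m_j\le8$. Lemma 3.1(2) now gives
$$\rho(z)\le4(q_j+2n_j/m_j^2)\le12n_j/m_j^2.\qquad\square$$

### 3.2. The reflexive counterexample

*Proof of Theorem 2.4.* Let $Z$ be the completion of $(c_{00},\|\cdot\|)$, and extend $\rho$ to $Z$ by continuity. The unit vectors form a 1-unconditional basis of $Z$.

Step 1: $Z$ is reflexive.

By James's theorem [11, I, §1.c], it suffices to show that no normalized block sequence $(v_l)$ is equivalent to the basis of $c_0$ or of $\ell_1$. We may assume $v_l\ge0$. By (3.1), $\|v_1+\dots+v_{n_j}\|\ge n_j/(2m_j)$ for even $j$, which excludes $c_0$.

The convex hull of $(v_l)$ is rich. By Lemma 3.2 it contains, for every $j$, a vector $u$ with $\|u\|=\rho(u)\le4/m_j$. This excludes $\ell_1$.

Step 2: $\rho$ is equivalent to the norm on no infinite dimensional subspace of $Z$.

By the usual perturbation argument, it suffices to consider block subspaces. For $z$ as in Lemma 3.4,
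$$\|z\|\ge m_j^{-1}\sum_kf_k(|z|)\ge\frac{n_j}{2m_j}\ge\frac{m_j}{24}\rho(z),$$
and $j$ can be arbitrarily large.

Step 3: the set $K$.

Put $X=Z^*$ and $K=\{x\in X:|x(z)|\le\rho(z)\text{ for all }z\in Z\}$. This set is symmetric, convex and weakly compact, and $\sigma_K=\rho$ by the Hahn–Banach theorem. By Step 2 and (2.2), it is strictly cosingular.

The sequence $(e_n)$ is normalized and weakly null in $Z=X^*$, and $\sigma_K=\|\cdot\|$ on $\operatorname{cone}(e_n)$. So (2.3) holds with $\delta=1$ and $C=-X_+$. By symmetry, $B\subset X_++K$. By Lemma 2.10(2), $X_+$ is not CEL. □

### 3.3. A question on reflexive cones

A closed convex cone is *reflexive* if its intersection with the closed unit ball is weakly compact. Let $P$ be a reflexive cone with an unbounded base defined by a continuous linear functional. Casini, Miglierina, Polyrakis and Xanthos [5, Problem 6.5 in the arXiv version] asked whether $\overline{P-P}$ must contain an infinite dimensional reflexive subspace. The answer is negative.

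**Corollary 3.5.** *There is a Banach space $V$ with a basis whose positive cone is reflexive and has such an unbounded base, while every infinite dimensional closed subspace of $V$ contains $\ell_1$.*

*Proof.* For odd $j$, put
$$\rho_j(x)=m_j^{-3/2}\sup\sum_k|(Ef_k)(x)|,$$
where the supremum is over all $j$-special sequences and all intervals $E$. Then $\rho_j\le n_j\rho$ and $\rho_j\le m_j^{-1/2}\|\cdot\|$. So the norm $\nu=\rho+\sum_{j\text{ odd}}\rho_j$ satisfies $\rho\le\nu\le2\|\cdot\|$. Restriction to an interval does not increase $\nu$, so $(e_n)$ is a basis of the completion $V$ of $(c_{00},\nu)$.

On nonnegative vectors, $\nu$ and $\|\cdot\|$ are equivalent. Hence the unit ball of the positive cone of $V$ is the image of a bounded closed convex subset of $Z$ under the continuous inclusion $Z\to V$. It is therefore weakly compact. The functional $\sum2^{-n}e_n^*$ defines a base containing all the vectors $2^ne_n$.

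The vector $z$ of Lemma 3.4 satisfies $\nu(z)\ge\rho_j(z)\ge m_j^{1/2}\rho(z)/24$. So every block subspace contains vectors $w_n$ with $\nu(w_n)=1$ and $\rho(w_n)\to0$. Then $\rho_j(w_n)\to0$ for each $j$.

Passing to a subsequence, we find disjoint finite sets $J_n$ of odd integers with $\sum_{j\in J_n}\rho_j(w_n)\ge3/4$. Consequently $\sum_{j\notin J_n}\rho_j(w_n)\le1/4$, and
$$\nu\Big(\sum a_nw_n\Big)\ge\tfrac34\sum|a_n|-\tfrac14\sum|a_n|=\tfrac12\sum|a_n|.$$
Thus the closure of every block subspace contains $\ell_1$. By perturbation, so does every infinite dimensional closed subspace. □

### 3.4. Nonconvex sets

*Proof of Theorem 2.5.* If $K$ is compact, there is nothing to prove. Suppose that $K\subset RB$ is not compact.

There is $\delta>0$ such that $K\not\subset F+2\delta B$ for every finite dimensional subspace $F$. So every such $F$ is annihilated by a unit functional $f$ with $\sigma_K(f)>\delta$. By Lemma 2.9, there are a normalized weak\* null sequence $(f_n)$ and points $k_n\in K$ with $f_n(k_n)=\delta$.

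Fix a unit vector $e$, and put $c_n=4^{-n}e$ and $r_n=4^{-n}/2$. The balls $c_n+r_nB$ are pairwise disjoint and miss $0$. Choose $\eta_n\to0$ with $0<\eta_n\le\min\{1,\delta/(2R)\}$, and define
$$\phi_n(x)=|f_n(x-c_n)|+\eta_n(\|x-c_n\|-r_n),\qquad S=\{x:\phi_n(x)\ge0\text{ for all }n\}.$$
Each $\phi_n$ is 2-Lipschitz and is positive outside $c_n+r_nB$. So $S$ is closed, and it contains $0$ and every zero of every $\phi_n$.

Step 1: $S$ is $K$-epi-Lipschitzian.

Let $y\in S+\lambda B$ with $y\notin S$. Then $-2\lambda\le\phi_n(y)<0$ for some $n$. Choose the sign so that $\pm f_n(y-c_n)\ge0$. For $t\ge0$,
$$\phi_n(y\pm tk_n)\ge-2\lambda+t\delta/2.$$
Hence $\phi_n(y\pm tk_n)=0$ for some $t\le4\lambda/\delta$. Since $K$ is symmetric and convex, it follows that $S+\lambda\frac\delta4B\subset S+\lambda K$ for all $\lambda>0$.

Step 2: $S$ is not CEL.

Suppose that the inclusion in Definition 2.1 holds at $0$, with radius $r$ and a compact set $L$. Moving from $c_n$ in the direction $k_n$, we find $x_n\in S$ with $\|x_n-c_n\|\le R\eta_nr_n/\delta$.

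Put $\lambda_n=R\eta_nr_n/(\delta r)$. Then $c_n\in x_n+\lambda_nrB$, while $x_n\to0$ and $\lambda_n\to0$. So for large $n$ there is $l_n\in L$ with $\phi_n(c_n-\lambda_nl_n)\ge0$. This means that
$$|f_n(l_n)|+\eta_n\|l_n\|\ge\delta r/R.$$
The left side tends to $0$, a contradiction. □

## 4. Admissible Sets and Convex Functions

A proper lower semicontinuous convex function is CEL if its epigraph is CEL. In [3, Theorem 4.1] this property is tested by inf-convolution with the indicator function $\delta_K$ of a compact convex set. The admissible sets are exactly those for which that test remains valid.

**Theorem 4.1.** *For a bounded closed convex subset $K$ of a Banach space $X$, the following are equivalent:*

(i) *$K$ is admissible.*

(ii) *Every proper lower semicontinuous convex function $\varphi$ such that $\varphi\,\square\,\delta_K$ is finite and continuous at some point is CEL.*

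*Proof.* Assume (i), and let $\varphi\,\square\,\delta_K<\alpha$ on a nonempty open set. This open set lies in $\{\varphi\le\alpha\}+K$, so $\{\varphi\le\alpha\}$ is CEL. Choose a compact convex $L$ such that $\{\varphi\le\alpha\}+L$ has interior. The set $\operatorname{epi}\varphi+L\times\{0\}$ contains $(\{\varphi\le\alpha\}+L)\times[\alpha,\infty)$, so $\varphi$ is CEL by (2.1).

Conversely, assume (ii), and let $C$ be closed and convex with $\operatorname{int}(C+K)\ne\emptyset$. Since $\delta_C\,\square\,\delta_K=\delta_{C+K}$, the set $C\times[0,\infty)$ is CEL. Projecting onto $X$ in (2.1) shows that $C$ is CEL. □

## 5. An Application to Constrained Optimization

Let $Y$ be a Banach space, $D\subset Y$ weakly compact and convex, and $C\subset X$ closed and convex. Let $A,T:Y\to X$ be bounded linear operators, and let $\varphi:D\to\mathbb R$ be bounded, lower semicontinuous and convex. Consider the problem
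$$\text{minimize }\varphi(y)\quad\text{subject to}\quad y\in D,\ (A+T)y\in C. \tag{5.1}$$
The CEL qualification for this problem survives perturbations $T$ that need not be compact.

**Theorem 5.1.** *Suppose that $A(D)-C$ is CEL and that $T(D)$ is admissible. Then $(A+T)(D)-C$ is CEL.*

*Moreover, if $\bar y$ solves* (5.1)*, there is a nonzero pair $(f,\lambda)\in X^*\times[0,\infty)$ such that $f$ is normal to $C$ at $(A+T)\bar y$ and $\bar y$ minimizes $\lambda\varphi+f\circ(A+T)$ over $D$.*

*Proof.* The set $S=(A+T)(D)-C$ is closed and convex, and $A(D)-C\subset S-T(D)$. So $(S+L)-T(D)$ has interior for some compact convex $L$. By admissibility $S+L$ is CEL, and hence so is $S$.

Now put
$$G=\{((A+T)y-c,\ t):y\in D,\ c\in C,\ t\ge\varphi(y)-\varphi(\bar y)\}.$$
This is the sum of a weakly compact convex set and $(-C)\times[0,\infty)$, so it is closed and convex. It contains $S\times[M,\infty)$ for large $M$, so it is CEL.

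The origin belongs to $G$, and optimality gives $(0,t)\notin G$ for $t<0$. Every boundary point of a closed convex CEL set is a support point [3, Section 3.1]. So some nonzero pair $(f,\lambda)$ is nonnegative on $G$, and necessarily $\lambda\ge0$. Taking $y=\bar y$ and $t=0$ gives the normality assertion. Taking $c=(A+T)\bar y$ gives the minimality assertion. □

By Example 2.8, the theorem applies when $X=L_{2d/(d-2)}(\Omega)$ and $T$ factors through the critical Sobolev embedding of $H_0^1(\Omega)$. For such $T$, the interiority condition $0\in\operatorname{int}(T(D)-C)$ can hold only if $C$ is CEL. In particular, it never holds for the cone of nonnegative functions.
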